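# Decision Making under Cumulative Prospect Theory: A Penalty Window for the Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks at which portfolios the alternating direction method of multipliers (ADMM) for cumulative prospect theory (CPT) can come to rest when the number $N$ of scenarios is large. We consider the power utility with exponent $\alpha\in(1/2,1)$, a class of probability weights containing those of Tversky and Kahneman, and Gaussian returns. The penalty parameter $\sigma$ has two thresholds, $N^{1-\alpha}$ and $N^{1/(1-\alpha)}$, both sharp up to logarithmic factors. Below the first, the ADMM has no fixed point. Between them, the global optimum is a fixed point, and every fixed point is asymptotically stationary for the true CPT value. Above the second, fixed points accumulate at every nonstationary interior portfolio. In particular, local optimality in the sampled problem gives no statistical guarantee, whereas the ADMM with a suitable penalty rejects the spurious local optima. The choice $\sigma=\sqrt N$ gives a stationarity error of order $N^{-1/2}$, up to logarithms, for every $\alpha$ in this range.

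## 1 Introduction

Cumulative prospect theory (CPT, Tversky and Kahneman 1992) describes a decision maker who compares outcomes with a reference point and distorts their cumulative probabilities. For a fully invested portfolio, the reference point can be subtracted from every asset return, so we take it to be zero. The standard utility is then

$$U(z)=\begin{cases}-\mu(-z)^\alpha,&z\le0,\\ z^\alpha,&z>0.\end{cases}$$

Let $r\in\mathbb R^d$ be the random return vector, and let $F_x$ be the distribution function of $r^Tx$. With probability weighting functions $\omega_\pm$, the true CPT value of the portfolio $x$ is

$$f_\infty(x)=\int_0^\infty\omega_+(1-F_x(z))U'(z)\,dz-\int_{-\infty}^0\omega_-(F_x(z))U'(z)\,dz.\tag{1}$$

In practice one has scenarios $r_1,\dots,r_N$, which form the rows of a matrix $R$. Write $y_{[1]}\le\dots\le y_{[N]}$ for the sorted entries of $y\in\mathbb R^N$, and set

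$$a_j=\omega_-\big(\tfrac jN\big)-\omega_-\big(\tfrac{j-1}N\big),\qquad b_j=\omega_+\big(1-\tfrac{j-1}N\big)-\omega_+\big(1-\tfrac jN\big).$$

Let $c_j=a_j$ if $y_{[j]}\le0$ and $c_j=b_j$ otherwise. The sampled problem is

$$\max_{x\in\mathcal X}\ f(x):=V(Rx),\qquad V(y)=\sum_{j=1}^Nc_jU(y_{[j]}).\tag{2}$$

Cui et al. (2022) apply the ADMM to the splitting $y=Rx$ and solve its nonconvex $y$-subproblem globally by dynamic programming. Under an assumption on the multipliers, they prove that accumulation points are stationary for (2). Their theorem places no explicit restriction on the penalty $\sigma$, while their experiments increase $\sigma$ geometrically.

The investor, however, cares about (1). This leads to our question: *for which penalties does the ADMM have fixed points, and what do these points say about the true CPT value?*

### 1.1 Related Work

Other methods for CPT portfolios are given by Luxenberg et al. (2024). Convergence results for nonconvex ADMM typically require a sufficiently large penalty and a regular second block. That block is smooth in Wang et al. (2019), and Lipschitz and prox-regular in Lin et al. (2026). The function $-V$ has none of these properties. Beck and Eldar (2013) use fixed points of an exact nonconvex step as an optimality condition whose strength depends on the step size. The gap near zero created by a fractional power is known for $\ell_p$ penalties (Chen et al. 2010, Bredies et al. 2015) and their sorted versions (Gagneux et al. 2025). Our Lemma 2 adapts that idea.

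On the statistical side, sampled stationary points are consistent for smooth losses (Mei et al. 2018) and weakly convex losses (Davis and Drusvyatskiy 2022) under suitable conditions. Tian and Royset (2025) construct Lipschitz losses whose sampled local minimizers converge to a nonstationary point. Le (2026) gives an example of spurious criticality for a sorting-based objective. Wang et al. (2026) find sampled local minima near population saddle points. To our knowledge, the consistency of ADMM fixed points has not been studied as a function of the penalty.

Our perturbation arguments are in the spirit of the isolation lemma (Mulmuley et al. 1987) and its use in smoothed analysis (Beier and Vöcking 2006). One step localizes the anticoncentration argument of Erdős (1945) by means of the Margulis–Russo identity (Russo 1981).

### 1.2 Main Contribution

We measure the quality of a portfolio by its true stationarity error

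$$\operatorname{res}(x)=\operatorname{dist}\big(\nabla f_\infty(x),N_{\mathcal X}(x)\big),$$

where $N_{\mathcal X}$ is the normal cone. For $\sigma=N^\theta$, Theorems 1–4 give the following picture with probability tending to one. Error bounds are stated up to logarithms.

| Range of $\theta$ | Fixed points of the ADMM |
|---|---|
| $\theta<1-\alpha$ | There are none. |
| $1-\alpha<\theta\le\frac{\alpha}{2(1-\alpha)}$ | They include the global optimum of (2), and all have error at most $N^{-1/2}$. |
| $\frac{\alpha}{2(1-\alpha)}<\theta<\frac1{1-\alpha}$ | They include the global optimum of (2), and all have error at most $N^{-(1-\theta(1-\alpha))/(2-\alpha)}$. |
| $\theta>\frac1{1-\alpha}$ | If $\dim\mathcal X=d-1$, any fixed neighborhood of a nonstationary interior portfolio contains at least $cN^{d-1}$ of them. |

For the usual value $\alpha=0.88$, the three boundaries are approximately $0.12$, $3.67$ and $8.33$.

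The hardest part is to show that the global optimum becomes a fixed point at essentially the smallest penalty for which any fixed point can exist. This requires its scenario returns to stay away from the reference point and from one another. Order $N^{d-1}$ local optima fail this requirement, so the proof must use global optimality.

Section 2 states the assumptions. Section 3 gives necessary conditions for fixed points, and Section 4 constructs fixed points. Section 5 concludes. All proofs are in Appendix A.

## 2 The Sampled Decision Making Problem under CPT

The following assumption is in force throughout. The model, including $d\ge2$, is fixed as $N\to\infty$.

**Assumption 1.**

1. $\mu>0$ and $1/2<\alpha<1$.
2. Each $\omega_\pm$ is continuous on $[0,1]$, fixes $0$ and $1$, and is $C^2$ on $(0,1)$ with positive derivative. For some $\nu\in(1/2,1)$, we have $|\omega_\pm''(p)|\le C(p(1-p))^{\nu-2}$.
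3. $\mathcal X$ is a nonempty compact convex subset of $\{x:\mathbf 1^Tx=1\}$.
4. The scenarios are independent copies of a Gaussian vector $r$ with positive definite covariance.

The second property holds for the Tversky–Kahneman function $p^\gamma/(p^\gamma+(1-p)^\gamma)^{1/\gamma}$ whenever $1/2<\gamma\le1$. Indeed, its derivative has the sign of $\gamma+u-(1-\gamma)u^\gamma>0$, where $u=p/(1-p)$. Thus the standard exponents $0.61$ and $0.69$ are covered. The optimum may lie on the boundary of $\mathcal X$, and we assume no concavity or nondegeneracy of $f_\infty$.

Differentiating (1) under the integral shows that $f_\infty$ is $C^2$ near $\mathcal X$, with

$$\nabla f_\infty(x)=\mathbb E[G_x(r^Tx)\,r],\qquad G_x(z)=\begin{cases}\omega_-'(F_x(z))U'(z),&z<0,\\ \omega_+'(1-F_x(z))U'(z),&z>0.\end{cases}\tag{3}$$

The letters $c,C$ denote positive constants, and $N$ is always sufficiently large. We write $A\lesssim B$ if $A\le(\log N)^CB$. *With high probability* means with probability tending to one.

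The *returns* of $x$ are the numbers $y_i=r_i^Tx$. They are ranked in increasing order, with ties broken by index. The *depth* of rank $j$ is $\langle j\rangle=\min(j,N+1-j)$. Assumption 1 gives

$$a_j,b_j\le CN^{-\nu}\langle j\rangle^{\nu-1},\qquad |a_{j+1}-a_j|,\ |b_{j+1}-b_j|\le CN^{-\nu}\langle j\rangle^{\nu-2}.\tag{4}$$

We will often use the identity

$$V(y+se_i)-V(y)=\int_{y_i}^{y_i+s}c(z)U'(z)\,dz,\tag{5}$$

where $c(z)$ is the weight that entry $i$ receives when its value is $z$.

**Definition 1.** A sample is *regular* if $\max_i\|r_i\|\le\log N$, if $\|\sum_i(r_i-\mathbb Er)\|\le\sqrt N\log N$, and if every intersection $E$ of at most three open or closed half-spaces satisfies

$$\big|\#\{i:r_i\in E\}-N\mathbb P(r\in E)\big|\le C_d\Big(\sqrt{N\mathbb P(r\in E)\log N}+\log N\Big).\tag{6}$$

For a suitable $C_d$, the relative Vapnik–Chervonenkis inequality gives (6), simultaneously for all such $E$, with probability at least $1-1/N$ (Boucheron et al. 2005, Theorem 5.1). Together with Gaussian tail bounds, this shows that the sample is regular with high probability.

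**Lemma 1.** *For a regular sample, the following hold uniformly over $x\in\mathcal X$.*

1. *An interval of length $u$ contains $\lesssim1+Nu$ returns. Some return satisfies $|y_i|\le C\log N/N$.*
2. *For fixed $K$, each of $(-\infty,-K)$, $[-1,1]$ and $(K,\infty)$ contains at least $cN$ returns. Hence values in $[-K,K]$ have depth at least $cN$ and weights in $[c/N,C/N]$.*
3. *If $y_i$ has depth $k$ and $u\le1/\log N$, then $\lesssim1+ku$ returns lie within distance $u$ of $y_i$.*

## 3 Fixed Points of the ADMM

The augmented Lagrangian of Cui et al. (2022) is

$$\mathcal L_\sigma(x,y;\lambda)=-V(y)+\lambda^T(y-Rx)+\frac\sigma2\|y-Rx\|^2,\qquad x\in\mathcal X.$$

One iteration minimizes it globally in $x$, then globally in $y$, and then adds $\sigma(y-Rx)$ to $\lambda$.

**Definition 2.** A portfolio $x\in\mathcal X$ is a *fixed point*, written $x\in\mathcal F_\sigma$, if some triple $(x,y,\lambda)$ can be left unchanged by an iteration. Equivalently, with $y=Rx$, there is a $\lambda$ such that

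$$R^T\lambda\in N_{\mathcal X}(x),\qquad V(y')-V(y)\le\lambda^T(y'-y)+\frac\sigma2\|y'-y\|^2\quad\text{for all }y'\in\mathbb R^N.\tag{7}$$

The set $\mathcal F_\sigma$ grows with $\sigma$. The relevant length scale is

$$h=(N\sigma)^{-1/(2-\alpha)},\qquad\text{for which}\qquad\sigma h=\frac{h^{\alpha-1}}N=\Big(\frac{\sigma^{1-\alpha}}N\Big)^{1/(2-\alpha)}.$$

Cui et al. (2022, Lemma 4) observe that an exact $y$-update never lands on the reference point. We need a quantitative version of this fact.

**Lemma 2.** *For a regular sample, every return of every $x\in\mathcal F_\sigma$ satisfies $|y_i|\ge c\min(h,1)$.*

A small penalty makes this gap wider than the sample allows.

**Theorem 1.** *With high probability, $\mathcal F_\sigma$ is empty for all $\sigma\le cN^{1-\alpha}/(\log N)^{2-\alpha}$. For such $\sigma$, no run of the ADMM has both bounded multipliers and $y^k-Rx^k\to0$.*

In this range, the multiplier assumption of Cui et al. (2022, Assumption 2) therefore fails for every initialization of the exact method.

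The same gap limits the influence of the few returns near the reference point. The remaining returns estimate the true gradient well.

**Lemma 3.** *Let the sample be regular and $x\in\mathcal X$. For each $y_i\ne0$, suppose that $\lambda_i/U'(y_i)$ lies between the smallest and largest weights $c_j$ with $y_{[j]}=y_i$. Then*

$$\Big\|\sum_{i:|y_i|\ge1/N}\lambda_ir_i-\nabla f_\infty(x)\Big\|\lesssim N^{-1/2}.$$

**Theorem 2.** *With high probability, for all $\sigma>0$ and all $x\in\mathcal F_\sigma$,*

$$\operatorname{res}(x)\lesssim N^{-1/2}+\Big(\frac{\sigma^{1-\alpha}}N\Big)^{1/(2-\alpha)}.$$

## 4 Constructing Fixed Points of the ADMM

We now show that both thresholds are attained. The two constructions use the same sufficient condition.

**Lemma 4.** *There is a constant $K_0$ with the following property. Let the sample be regular, let $\sigma\ge1$, and let $x$ be a local maximizer of (2). Then $x\in\mathcal F_\sigma$ provided that*

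*(a) $|y_i|\ge K_0h$ for all $i$, and*

*(b) whenever $y_{[j]}$ and $y_{[j+1]}$ have the same sign,*

$$y_{[j+1]}-y_{[j]}>\frac{K_0}\sigma N^{-\nu}\langle j\rangle^{\nu-2}\max(|y_{[j]}|,|y_{[j+1]}|)^{\alpha-1}.$$

### 4.1 The Global Optimum

In this subsection, a *maximizer* is a global maximizer of (2). Set

$$L=(\log N)^A,\qquad\Delta=L^2/N,\qquad h_0=L^{-5/(1-\alpha)}/N,$$

where $A$ is a large constant. The exponents hidden in $\lesssim$ do not depend on $A$, so we choose $A$ such that $L^{1/2}$ dominates all hidden factors.

We will perturb the sample along curves and use the following observation.

**Fact 1.** *Suppose the sample space is partitioned, up to a null set, into curves on which a real parameter has a conditional density. Let $\mathcal B$ and $\mathcal W$ be events. Suppose that for each sample in $\mathcal B$, the parameter window of radius $T$ around it has three properties: it lies in $\mathcal W$, it meets $\mathcal B$ in Lebesgue measure at most $\ell$, and the density varies on it by at most a factor of two. Then $\mathbb P(\mathcal B)\le2(\ell/T)\mathbb P(\mathcal W)$.*

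To see this, cut each curve into intervals of length $T$ and sum over the intervals that meet $\mathcal B$.

The first step shows that the maximizer is well separated from its competitors.

**Lemma 5.** *With high probability, for every maximizer $\hat x$ and every $x\in\mathcal X$, with $D=\|x-\hat x\|$,*

$$f(\hat x)-f(x)\ge L^{-1}N^{-1/2}D^{\alpha+1/2}\qquad\text{if }D\ge\Delta,\tag{8}$$

$$f(\hat x)-f(x)\ge L^{-3}N^{-1/2}\Delta^{\alpha-3/2}D^2\qquad\text{if }N^{-4}\le D\le\Delta.\tag{9}$$

Call a sample *good* if it is regular and satisfies (8) and (9). For a good sample, a single scenario has little influence on the maximizer.

**Lemma 6.** *Let $\hat x$ be a maximizer of a good sample, and suppose that scenario $i$ has depth in $[k,2k)$ at $\hat x$, where $k\ge1$. Put $\varrho=\min(L^3/k,1/L)$. Replace $r_i$ by a vector $r_i'$ such that*

$$|(r_i'-r_i)^Tx|\le\|x-\hat x\|+\varrho\qquad\text{for all }x\in\mathcal X.$$

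*Then every maximizer of the new sample is within distance $\varrho$ of $\hat x$.*

This stability allows us to verify the two conditions of Lemma 4.

**Lemma 7.** *With high probability, all returns of every maximizer satisfy $|y_i|>h_0$.*

**Lemma 8.** *With high probability, the returns of every maximizer satisfy*

$$y_{[j+1]}-y_{[j]}>N^{\alpha-1-\nu}\langle j\rangle^{\nu-2}|y_{[j]}|^{\alpha-1},\qquad j=1,\dots,N-1.$$

We can now state the counterpart of Theorem 1.

**Theorem 3.** *There is a constant $C$ such that, with high probability, every global maximizer of (2) belongs to $\mathcal F_\sigma$ for all $\sigma\ge N^{1-\alpha}(\log N)^C$.*

Since $1-\alpha<1/2<\alpha/(2-2\alpha)$, the penalty $\sigma=\sqrt N$ retains the global optimum and gives $\operatorname{res}(x)\lesssim N^{-1/2}$ at every fixed point.

### 4.2 Spurious Fixed Points

The marginal utility is unbounded near the reference point. Hence $d-1$ scenarios with very small positive returns can balance the gradient of all the others.

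**Theorem 4.** *Suppose $\dim\mathcal X=d-1$. Fix a compact subset $\mathcal K$ of its relative interior, a number $\eta>0$, and $0<b<\min(1/2,2\alpha-1)$. There are constants $c,C>0$ such that the following holds. Let $x_N\in\mathcal K$ and $\sigma=\sigma_N$ be deterministic, with*

$$g:=\operatorname{res}(x_N)\ge N^{-b},\qquad\Big(\frac{\sigma^{1-\alpha}}N\Big)^{1/(2-\alpha)}\ge Cg.$$

*Then, with high probability, at least $c(Ng)^{d-1}$ points of $\mathcal F_\sigma$ lie within distance $\eta g$ of $x_N$ and are strict local maximizers of (2).*

Taking $x_N$ constant gives the last row of the table in Section 1.2. It also shows that strict local maximizers of (2) accumulate at every nonstationary interior portfolio. These local maximizers exist whatever algorithm is used. By Theorem 2, they are not fixed points when the penalty lies inside the window.

For small $\eta$, the fixed points in Theorem 4 have error at least $g/2$. Suppose that $\alpha\ge3/4$ and that $f_\infty$ is nonconstant with an interior stationary point. Then $b$ can be any number below $1/2$, and $\operatorname{res}$ takes all small positive values. In this case the rate in the third row of the table is also sharp up to logarithms.

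## 5 Conclusion

For the sampled CPT problem, the ADMM penalty determines which optimality condition the method enforces. It must be at least about $N^{1-\alpha}$ for that condition to have a solution. It must stay below about $N^{1/(1-\alpha)}$ for the condition to be informative about the true CPT value. Our results concern fixed points with exact subproblem solutions, and they do not assert that the iterates converge inside the window. The exact logarithmic factors, non-Gaussian returns, and a growing number of assets remain open.

## Appendix A: Proofs

Throughout, $H=\mathbf 1^\perp\subset\mathbb R^d$ and $m=d-1$. The notation $\asymp$ means equality up to constant factors.

### A.1 Proof of Lemma 1

The mean and variance of $r^Tx$ range over compact subsets of $\mathbb R$ and $(0,\infty)$. Its density is therefore uniformly bounded above, and uniformly bounded below on compact sets. Parts 1 and 2 follow from (6) and the positivity of $\omega_\pm'$.

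For part 3, let $q=\min(F_x(y_i),1-F_x(y_i))$. By (6), $Nq\lesssim k$. Since $|y_i|\le C\log N$, Mills' ratio shows that the density at $y_i$ is $\lesssim q$. The density changes by a bounded factor within distance $1/\log N$ of $y_i$. The interval in question thus has probability $\lesssim ku/N$, and (6) applies. ∎

### A.2 Proof of Lemma 2

By increasing $\sigma$, we may assume $h\le1$. Suppose that $|y_i|\le\varepsilon h$, where $\varepsilon\le1$. Apply (7) to $y'=y+se_i$, and use (5), Lemma 1(2) and $h^\alpha/N=\sigma h^2$.

The choice $s=\varepsilon h$ gives $\lambda_i\ge(c\varepsilon^{\alpha-1}-\varepsilon/2)\sigma h$. The choice $s=-h$ gives $\lambda_i\le(C+1/2)\sigma h$. These bounds are incompatible for a small constant $\varepsilon$. ∎

### A.3 Proof of Theorem 1

For a regular sample, Lemmas 1(1) and 2 show that $\mathcal F_\sigma\ne\emptyset$ implies $h\le C\log N/N$. This proves the first claim.

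For the second, let $\mathcal L^k=\mathcal L_\sigma(x^k,y^k;\lambda^k)$. As in Cui et al. (2022), adding the effects of the three updates gives

$$\mathcal L^k-\mathcal L^{k+1}\ge\frac\sigma2\|R(x^{k+1}-x^k)\|^2-\sigma\|y^{k+1}-Rx^{k+1}\|^2.$$

Suppose the multipliers are bounded and $y^k-Rx^k\to0$. Then the iterates and $\mathcal L^k$ are bounded, so $R(x^{k+1}-x^k)\to0$ along a subsequence. Along a further subsequence, $x^{k+1}$ converges, and $(y^k,\lambda^k)$ and $(y^{k+1},\lambda^{k+1})$ have a common limit. By continuity, the limit solves both subproblems and satisfies $y=Rx$. It is a fixed point, which is a contradiction. ∎

### A.4 Proof of Lemma 3

Put $q(z)=\min(F_x(z),1-F_x(z))$ and

$$Z=\{z:|z|\ge1/N,\ q(z)\ge(\log N)^3/N\}.$$

There are $\lesssim1$ returns with $q(y_i)<(\log N)^3/N$. By (4), they contribute $\lesssim N^{-\nu}$ to the sum. The complement of $Z$ contributes $\lesssim N^{-\alpha}+N^{-\nu}$ to (3). Both amounts are $\lesssim N^{-1/2}$.

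Partition $Z$ into $O(\log N)$ intervals on which $|z|$ and $q$ vary by at most a factor of two. Fix such an interval $I$, and let $p=\min(|z|,q(z))$ at one of its points. Then $Np\ge1$ and $\mathbb P(r^Tx\in I)\le Cp$. Either $|z|\ge1$, or $q(z)$ is bounded below. Since $\alpha,\nu>1/2$, it follows that on $I$

$$q^{\nu-1}|z|^{\alpha-1}\le Cp^{-1/2},\qquad q^{\nu-3/2}|z|^{\alpha-1}\le Cp^{-1}.$$

By (6), any rank occupied by a value $y_i\in I$ is within $C\sqrt{Nq\log N}=o(Nq)$ of $NF_x(y_i)$. The bound on $\omega_\pm''$ gives

$$|\lambda_i-G_x(y_i)/N|\lesssim N^{-3/2}q^{\nu-3/2}|y_i|^{\alpha-1}\lesssim N^{-3/2}/p.$$

There are $\lesssim Np$ such returns. Replacing each $\lambda_i$ by $G_x(y_i)/N$ therefore costs $\lesssim N^{-1/2}$.

Next, integrate (6) over the level sets of each coordinate of $r$ between $-\log N$ and $\log N$. The Gaussian tails beyond these levels are negligible. For every interval $I'\subset I$, we obtain

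$$\Big\|\frac1N\sum_{y_i\in I'}r_i-\mathbb E[r;\,r^Tx\in I']\Big\|\lesssim\sqrt{p/N}.$$

The supremum and total variation of $G_x$ on $I$ are at most $Cp^{-1/2}$. Integration by parts bounds the remaining error on $I$ by $\lesssim N^{-1/2}$. Summing over the intervals completes the proof. ∎

### A.5 Proof of Theorem 2

Let the sample be regular and let $(x,\lambda)$ satisfy (7). As in A.3, $h\le1$, so every return satisfies $|y_i|\ge ch$. Take $y'=y+se_i$ in (7), and let $s\to0$ from either side. This shows that $\lambda$ satisfies the hypothesis of Lemma 3.

There are $\lesssim1$ returns with $|y_i|<1/N$, and each has $0<\lambda_i\le Ch^{\alpha-1}/N=C\sigma h$. Hence

$$\operatorname{res}(x)\le\|R^T\lambda-\nabla f_\infty(x)\|\lesssim N^{-1/2}+\sigma h.\qquad∎$$

### A.6 Proof of Lemma 4

The returns are distinct and nonzero. Relabel them so that $y_1<\dots<y_N$. The function $V$ is differentiable at $y$, with gradient $\lambda_j=c_jU'(y_j)$. Local optimality gives $R^T\lambda\in N_{\mathcal X}(x)$.

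Let $u_j=a_jU$ on $(-\infty,0]$ and $u_j=b_jU$ on $(0,\infty)$. Put $\Lambda_j=\max(a_j,b_j)|y_j|^{\alpha-2}$. For all $z$,

$$u_j(z)-u_j(y_j)-\lambda_j(z-y_j)\le C\Lambda_j(z-y_j)^2.$$

This follows from Taylor's formula if $|z-y_j|\le|y_j|/2$, and from the $\alpha$-Hölder continuity of $U$ otherwise.

If $|y_j|\le1$, condition (a) gives $\Lambda_j\le CK_0^{\alpha-2}\sigma$. If $|y_j|>1$, then $\Lambda_j\le CN^{-\nu}\sigma$. Thus $\Lambda_j/\sigma$ is uniformly small for large $K_0$. Consequently, $y_j$ globally minimizes $-u_j(z)+\frac\sigma2(z-w_j)^2$, where $w=y-\lambda/\sigma$.

We claim that $w$ is increasing. If $y_j<0<y_{j+1}$, then

$$\lambda_{j+1}-\lambda_j\le\Lambda_{j+1}y_{j+1}<\sigma(y_{j+1}-y_j).$$

If the signs agree, compare $\lambda_j$ and $\lambda_{j+1}$ by first changing the weight at the return farther from zero. By (4),

$$|\lambda_{j+1}-\lambda_j|\le CN^{-\nu}\langle j\rangle^{\nu-2}\max(|y_j|,|y_{j+1}|)^{\alpha-1}+C\max(\Lambda_j,\Lambda_{j+1})(y_{j+1}-y_j).$$

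By (b), this is less than $\sigma(y_{j+1}-y_j)$ for large $K_0$. The claim follows.

Sorting a vector $y'$ preserves $V(y')$ and cannot increase $\|y'-w\|$. For sorted $y'$, we have $V(y')=\sum_ju_j(y_j')$. Therefore $y$ globally minimizes $-V(y')+\frac\sigma2\|y'-w\|^2$, which is the second condition in (7). ∎

### A.7 Proof of Lemma 5

**Step 1: a perturbation that favors a small ball.** Fix $t\in[\Delta,\operatorname{diam}\mathcal X]$ and $z\in\mathcal X$. Put $\rho=\varepsilon t$, with a small constant $\varepsilon$ chosen below. Define

$$\Gamma_z=\max_{x\in\mathcal X,\ \|x-z\|\le\rho}f(x)-\max_{x\in\mathcal X,\ \|x-z\|\ge t/2}f(x).$$

We consider only centers $z$ for which the second set is nonempty.

Represent a scenario by its projection $v$ onto $H$ and by $\xi=r^Tz$. Then $r^Tx=\xi+v^T(x-z)$. The density of $(v,\xi)$ is bounded above and below on compact sets, uniformly in $z$.

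Choose $M$ distinct vectors in the open unit ball of $H$, any $m$ of which are linearly independent. Take small disjoint balls $B_1,\dots,B_M$ around them. By compactness, there is $c_M>0$ such that, for all $v_l\in B_l$ and $u\in H$, at most $m-1$ indices satisfy $|v_l^Tu|<c_M\|u\|$.

A scenario belongs to *class* $l$ if $v\in B_l$ and $-\rho\le\xi<\rho$. Its *state* is $0$ if $\xi<0$ and $1$ otherwise. Adding $\rho\mathbf 1$ raises its state from $0$ to $1$. List each class by index, and let the $j$th members of the $M$ classes form the $j$th group. Call a complete group *unanimous* if all its members have the same state.

Condition on the scenarios outside the classes, on $v$ and $\xi\bmod\rho$ for each class member, on which groups are unanimous, and on the states of all other members. What remains are the common states $X_1,\dots,X_n$ of the unanimous groups. They are independent Bernoulli variables with means $p_j\in[c,1-c]$.

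Put $K=2\operatorname{diam}\mathcal X+1$. Except with probability $Ce^{-cL^2}$, the conditioned data have two properties:

- $n\ge cNt$.
- At least $cN$ scenarios have return above $K$ on all of $\mathcal X$, and at least $cN$ have return below $-K$ on all of $\mathcal X$.

Class members have returns in $[-K,K]$. All weights met while raising them therefore lie in $[c/N,C/N]$, with constants independent of $M$ and $\varepsilon$.

By (5), raising a group increases $f(x)$ by at least $Mc_1\rho^\alpha/N$ when $\|x-z\|\le\rho$. When $\|x-z\|\ge t/2$ and $\varepsilon\le c_M/4$, all but $m-1$ members keep returns of absolute value at least $c_Mt/4$. The increase is then at most

$$C_1\big[m-1+M(4\varepsilon/c_M)^{1-\alpha}\big]\rho^\alpha/N.$$

Choose $M$ large and then $\varepsilon\le1/4$ small. Raising any group now increases $\Gamma_z$ by at least $g_0=\rho^\alpha/N$, whatever the other states are.

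**Step 2: proof of (8).** Put $g=4L^{-1}N^{-1/2}t^{\alpha+1/2}$. Since $t\ge\Delta$, we have $g\ge g_0$. Let $\chi(u)=\min(u_+,2g)$ and $S=\sum_j(X_j-p_j)$. Write $\Gamma_z^j$ for the value of $\Gamma_z$ with $X_j$ set to $1$. Under the conditioning, independence gives

$$\mathbb E[\chi(\Gamma_z)S]=\sum_jp_j\,\mathbb E\big[(1-X_j)(\chi(\Gamma_z^j)-\chi(\Gamma_z))\big]\ge cg_0\,\mathbb E\Big[\sum_j(1-X_j);\ 0\le\Gamma_z\le g\Big].$$

By Hoeffding's inequality, $|S|\le\sqrt n\log N$ except with probability $2e^{-2(\log N)^2}$. On this event, $\sum_j(1-X_j)\ge cn$. Also $g/(g_0\sqrt n)\le C/L$, and $\chi(\Gamma_z)$ vanishes unless $\Gamma_z>0$. Removing the conditioning, we obtain

$$\mathbb P(0\le\Gamma_z\le g)\lesssim L^{-1}\mathbb P(\Gamma_z>0)+e^{-(\log N)^2}.\tag{10}$$

Let $z$ range over a maximal $\rho$-separated subset of $\mathcal X$, which has at most $N^d$ points. If $\Gamma_z>0$, every maximizer is within $t/2$ of $z$. This holds for at most $C$ centers at once, so $\sum_z\mathbb P(\Gamma_z>0)\le C$.

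If (8) fails at a distance $D\in[t,2t]$, a center within $\rho$ of $\hat x$ satisfies $0\le\Gamma_z\le g$. By (10), this has probability $\lesssim1/L$. Summing over $O(\log N)$ dyadic values of $t$ proves (8).

**Step 3: proof of (9).** For a regular sample, $y=Rx$ and $|t|\le1/2$, Lemma 1 gives

$$\frac d{dt}V(y+t\mathbf 1)\ge c\ \text{ a.e.},\qquad|V(y+t\mathbf 1)-V(y)|\lesssim|t|+|t|^\alpha/N.\tag{11}$$

The first bound comes from the returns in $[-1,1]$. For the second, put $u_0=2\max(|t|,1/N)$. Returns with $|y_i|\le u_0$ contribute $\lesssim u_0|t|^\alpha$. A dyadic shell at a level $u\in[u_0,1]$ contributes $\lesssim|t|u^\alpha$. The remaining returns contribute at most $C|t|$.

Set $T=\Delta^{\alpha-1}/(NL)$ and $\kappa=T/(L\Delta)$, so that $\kappa$ is the coefficient of $D^2$ in (9). Fix $s\in[N^{-4},\Delta]$, and put $s'=s/(3\sqrt d)$.

Suppose a regular sample satisfies (8) but violates (9) at a distance $D\in[s,2s]$. Then some coordinate $a$ and some $u\in s'\mathbb Z$ are such that $x_a$ and $\hat x_a$ lie on opposite sides of $u$, each at distance at least $s'$. Hence $|\hat x_a-u|\le2\Delta$ and $|\Gamma|\le4\kappa s^2$, where

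$$\Gamma=\max_{x\in\mathcal X,\ x_a\ge u+s'}f(x)-\max_{x\in\mathcal X,\ x_a\le u-s'}f(x).$$

Let $\mathcal B_{a,u}$ be the event that such a violation occurs with this pair $(a,u)$.

Replace every $r_i$ by $r_i+\tau(e_a-u\mathbf 1)$, where $|\tau|\le T$. This adds $\tau(x_a-u)$ to all returns of $x$. We check the three hypotheses of Fact 1.

- The log-density changes by $\lesssim\sqrt NT+NT^2$. This tends to zero polynomially, since $T\le N^{-\alpha}$.
- By (11), $\Gamma$ increases at rate at least $cs$. We may thus take $\ell=C\kappa s$.
- If $D=\|x-\hat x\|\ge\Delta$, then $f(\hat x)-f(x)$ changes by $\lesssim TD+(TD)^\alpha/N$. This is $\lesssim1/L$ times the right side of (8), which equals $\Delta^{-1/2}D^{\alpha+1/2}/N$. So all maximizers stay within $\Delta$ of $\hat x$.

The window therefore lies in the event $\mathcal W_{a,u}$ that all maximizers satisfy $|x_a-u|\le3\Delta$. At most $C\Delta/s$ of these events hold at once. Fact 1 gives

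$$\sum_{a,u}\mathbb P(\mathcal B_{a,u})\le C\,\frac{\kappa s}T\,\frac\Delta s=\frac CL.$$

Summing over dyadic values of $s$ proves (9). ∎

### A.8 Proof of Lemma 6

Let $D=\|x-\hat x\|\ge\varrho$, and note that $\varrho\ge\Delta$. At both $x$ and $\hat x$, the replacement moves one return by at most $2D$. By (5), it changes $f(\hat x)-f(x)$ by at most $Cc_*D^\alpha$, where $c_*$ is the largest weight met. In view of (8), it suffices to prove

$$c_*\lesssim L^{-3/2}N^{-1/2}D^{1/2}.$$

If $D\ge1/L$, this follows from $c_*\le CN^{-\nu}$ and $\nu>1/2$.

Otherwise $L^3/k\le D<1/L$. All returns involved differ from their original values at $\hat x$ by $\lesssim D$. By Lemma 1(3), the rank of $i$ changes by $\lesssim1+kD\le1+k/L$. Its depth, which is always at least one, thus remains $\gtrsim k$. By (4),

$$c_*\lesssim N^{-\nu}k^{\nu-1}\le(Nk)^{-1/2}\le L^{-3/2}N^{-1/2}D^{1/2}.\qquad∎$$

### A.9 Proof of Lemma 7

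Let $\mathcal B_i$ be the event that the sample is good and some maximizer has $|y_i|\le h_0$. Starting from such a sample, replace $r_i$ by $r_i+t\mathbf 1$, where $|t|\le T=1/N$. The density varies by a factor $1+o(1)$.

Scenario $i$ has depth at least $cN$. By Lemma 6, all maximizers in the window are within $CL^3/N$ of the original one. The window therefore lies in the following event $\mathcal W_i$: the sample differs from a regular sample in at most one scenario, and every maximizer has $|y_i|\le L^4/N$. By Lemma 1(1), $\lesssim L^4$ of these events hold at once.

Let $\varphi(t)$ be the optimal value of (2). It is nondecreasing. Applying (5) at a maximizer for $t=T$ gives

$$\varphi(T)-\varphi(-T)\le CT^\alpha/N.$$

At each $t$ for which $\mathcal B_i$ holds, (5) shows that the lower right derivative of $\varphi$ is at least $ch_0^{\alpha-1}/N$. These values of $t$ thus have measure at most $\ell=CT^\alpha h_0^{1-\alpha}$. Fact 1 yields

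$$\sum_i\mathbb P(\mathcal B_i)\lesssim L^4(Nh_0)^{1-\alpha}=1/L.\qquad∎$$

### A.10 Proof of Lemma 8

**Step 1: the bad events.** Put $\beta=L^{-7-10/(1-\alpha)}$. Let $k$ range over the powers of two up to $N$. Let $z$ range over the numbers $\pm h_0(1+\beta)^n$, $n\ge0$, of absolute value at most $C\log N$. The number of pairs $(k,z)$ is at most a power of $L$. Define

$$J=N^{-\nu}k^{\nu-2}|z|^{\alpha-1},\qquad\kappa_k=N^{-1/2}k^{3/2-\alpha}\le N^{1-\alpha}.$$

Note that $J/\kappa_k\ge N^{-4}$.

For fixed $(k,z)$, let $\mathcal B_{i,i'}$ be the event that the sample is good and that, at some maximizer, scenarios $i$ and $i'$ have ranks $j$ and $j+1$ with

$$k\le\langle j\rangle<2k,\qquad|y_i-z|\le\beta|z|,\qquad|y_i-y_{i'}|\le2J/\kappa_k.\tag{12}$$

By Lemmas 5 and 7, it suffices to show that the union of all these events has probability $o(1)$. By Lemma 1(2), we may assume $k\ge cN$ whenever $|z|\le1$. Treating $|z|\le1$ and $|z|>1$ separately, we obtain

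$$\Lambda:=N^{-\nu}k^{\nu-1}|z|^{\alpha-2}\le CL^{10/(1-\alpha)}\kappa_k.\tag{13}$$

**Step 2: the perturbation.** We move $y_i$ while leaving its contribution to the gradient almost unchanged. Put $z_0=-\alpha z/(1-\alpha)$, and use the rays

$$r_i(t)=z_0\mathbf 1+e^t(r_i-z_0\mathbf 1),\qquad|t|\le T:=\frac\beta{1+k|z|}.$$

Write $f_t$ for the perturbed objective. The $i$th return moves at speed $y_i-z_0$. Hence $\partial_tf_t(x)$ equals the current weight of $i$ times $\psi(y_i)$, where $\psi(y)=U'(y)(y-z_0)$. The choice of $z_0$ gives $\psi'(y)=\alpha U'(y)(y-z)/y$. Therefore

$$|\psi(y)|\le C|z|^\alpha,\qquad|\psi'(y)|\le C\beta|z|^{\alpha-1}\qquad\text{when }|y-z|\le C\beta|z|.\tag{14}$$

Start from a sample in $\mathcal B_{i,i'}$, with a maximizer $\hat x$ satisfying (12). The conditional density on the ray is proportional to $e^{dt}$ times the Gaussian density of $r_i(t)$. Its logarithmic derivative is $\lesssim1$ in absolute value, so it varies by a factor $1+o(1)$ on the window.

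Since $T\le\beta$ and $T|z|\le\beta/k$, Lemma 6 applies. All maximizers in the window lie within $\varrho=\min(L^3/k,1/L)$ of $\hat x$. For portfolios in this ball and parameters in the window, Lemma 1(3) shows that the ranks of $i$ and $i'$ change by $\lesssim1+k\varrho\lesssim L^3$. As in A.8, their depths remain $\gtrsim k$.

**Step 3: the bad parameters lie in a short interval.** Suppose $\mathcal B_{i,i'}$ holds at $t_1<t_2$ in the window, with maximizers $x_1,x_2$ satisfying (12). Put $s=|z|(t_2-t_1)$ and $D=\|x_1-x_2\|\le2\varrho$.

At $x_1$, the difference $y_i-y_{i'}$ changes by at least $cs$ between $t_1$ and $t_2$. Moving from $x_1$ to $x_2$ changes it by $\lesssim D$. Thus

$$s\lesssim D+J/\kappa_k.\tag{15}$$

For $t\in[t_1,t_2]$, the $i$th returns at both portfolios lie in the range of (14). By (4) and Step 2, their weights are $\lesssim N^{-\nu}k^{\nu-1}$ and differ by $\lesssim L^3N^{-\nu}k^{\nu-2}$. Since $x_2$ is optimal at $t_2$,

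$$f_{t_1}(x_1)-f_{t_1}(x_2)\le\int_{t_1}^{t_2}\big(\partial_tf_t(x_2)-\partial_tf_t(x_1)\big)\,dt\lesssim s(L^3J+\beta\Lambda D).$$

Suppose $D\ge J/\kappa_k$. The sample at $t_1$ is good, and $\max(D,\Delta)\le2L^3/k$. By (8) and (9), the left side is at least $cL^{-6}\kappa_kD^2$. Using (13) and (15), we get

$$L^{-6}\kappa_kD\lesssim L^3J+L^{-7}\kappa_kD.$$

The last term can be absorbed into the left side, so $D\lesssim L^9J/\kappa_k$. This bound is trivial when $D<J/\kappa_k$. By (15), the bad parameters therefore have measure at most

$$\ell\lesssim\frac{L^9J}{\kappa_k|z|}.$$

Since $k|z|\ge cL^{-5/(1-\alpha)}$, we conclude that $\ell/T\le L^CkJ/\kappa_k$.

**Step 4: summation.** By Step 2, the window lies in the following event $\mathcal W_{i,i'}$. The sample differs from a regular one in at most one scenario, and at every maximizer:

- the ranks of $i$ and $i'$ differ by at most $L^4$;
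- the depth of $i$ is at most $2k+L^4$;
- $|y_i|\le2|z|+L\varrho$.

At most $L^Ck\min(1,|z|)$ of these events hold at once. To see this, count the possible $i$ by depth when $|z|>1$, and by Lemma 1(1) when $|z|\le1$. Fact 1 now gives

$$\sum_{i,i'}\mathbb P(\mathcal B_{i,i'})\le L^C\frac{k^2J\min(1,|z|)}{\kappa_k}\le L^CN^{1/2-\nu}k^{\nu+\alpha-3/2}\le L^C\max(N^{1/2-\nu},N^{\alpha-1}).$$

The last inequality uses $1\le k\le N$. Both exponents are negative, so the sum over $(k,z)$ tends to zero. ∎

### A.11 Proof of Theorem 3

Suppose the sample is regular and the conclusions of Lemmas 7 and 8 hold. Lemma 7 gives condition (a) of Lemma 4 whenever

$$\sigma\ge K_0^{2-\alpha}L^{5(2-\alpha)/(1-\alpha)}N^{1-\alpha}.$$

Lemma 8 gives condition (b) whenever $\sigma\ge K_0N^{1-\alpha}$. Since $L$ is a fixed power of $\log N$, the theorem follows. ∎

### A.12 Proof of Theorem 4

**Step 1: selecting scenarios.** The projection of $\nabla f_\infty(x_N)$ onto $H$ has norm $g\le C$. Fix distinct positive numbers $\theta_1,\dots,\theta_m$ whose squares sum to one. Choose an orthonormal basis $u_1,\dots,u_m$ of $H$ such that $u_l^T\nabla f_\infty(x_N)=-\theta_lg$.

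Let $\delta>0$ be a small constant. Put a scenario in class $l$ if its projection onto $H$ is within $\delta$ of $u_l$ and $|r^Tx_N|\le\delta g$. The classes are disjoint, and each has probability $\asymp g$. With high probability, there are at least $c(Ng)^m$ tuples $S=(i_1,\dots,i_m)$ with $i_l$ in class $l$.

For each tuple, the equations $r_{i_l}^Tz=0$ and $\mathbf 1^Tz=1$ have a unique solution, which satisfies $\|z-x_N\|\le C\delta g$. For small $\delta$, it lies in the relative interior of $\mathcal X$, at distance at least a constant from the boundary.

Call $S$ *clean* if the other returns at $z$ have absolute values at least $1/(N\log N)$ and mutual distances at least $1/(N^2\log N)$. Given the scenarios in $S$, those returns are independent with bounded density. The conditional probability that $S$ is not clean is thus $O(1/\log N)$. The expected number of tuples that are not clean is $O((Ng)^m/\log N)$. By Markov's inequality, at least $c(Ng)^m$ tuples are clean with high probability. We also assume that the sample is regular.

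**Step 2: a local maximizer for each clean tuple.** Use $\zeta_l=r_{i_l}^Tx$ as coordinates on the budget hyperplane. Set

$$h_*=(Ng)^{-1/(1-\alpha)},\qquad Q=[0,Kh_*]^m,$$

where $K$ is a large constant. Since $b<2\alpha-1$, we have $h_*\le N^{-2-c}$. On $Q$, the other returns move by $\lesssim h_*$. They keep their signs and order, and at least half of their separation from zero and from one another. Hence on $Q$,

$$f=f_0(\zeta)+\sum_{l=1}^mb_{n+l}\,\zeta_{[l]}^\alpha,$$

where $n$ is the number of negative returns and $f_0$ is smooth. By (4) and Lemma 1(2), $b_{n+l}=b_*(1+O(1/N))$ for some $b_*\asymp1/N$.

Apply Lemma 3. The returns outside $S$ with $|y_i|<1/N$ contribute only $\lesssim N^{-\alpha}$ to the gradient. Moreover, $\nabla f_\infty$ is Lipschitz, $\partial x/\partial\zeta_l=u_l+O(\delta)$, and $b<1/2$. Therefore

$$\partial_lf_0=-g(\theta_l+O(\delta)+o(1))\qquad\text{on }Q.$$

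Take a maximizer of $f$ over $Q$. No coordinate is zero, since $U'(0^+)=\infty$. No coordinate equals $Kh_*$, since the left derivative there is negative for large $K$. The one-sided optimality conditions give

$$\alpha b_*\zeta_l^{\alpha-1}=g(\theta_l+O(\delta)+o(1)).$$

For small $\delta$, the coordinates $\zeta_l$ and their mutual distances are thus $\asymp h_*$.

At this point the sum over $S$ has a diagonal Hessian, with entries at most $-cg/h_*\le-cN^{2-b}$. The Hessian of $f_0$ has norm $\lesssim N^{2-\alpha}$. Since $b<\alpha$, the point is a strict local maximizer. It lies within $\eta g$ of $x_N$ for small $\delta$. Different tuples give different points, because $S$ consists exactly of the scenarios with $|y_i|\le N^{-2}$.

**Step 3: these points are fixed points.** The hypothesis $\sigma h\ge Cg$ is equivalent to $h\le C^{-1/(1-\alpha)}h_*$. For large $C$, this gives condition (a) of Lemma 4. It also gives $\sigma\ge g/h_*\ge N^{2-b}$.

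For two adjacent returns in $S$, the right side of condition (b) is at most $CN^{-2}h_*^{\alpha-1}/\sigma\le Ch_*/N$, while their distance is $\asymp h_*$. For any other adjacent pair of the same sign, the right side is $\lesssim N^{-\nu}/\sigma\le N^{-2+b-\nu}$, while the distance is $\gtrsim N^{-2}$. Since $b<\nu$, condition (b) holds, and Lemma 4 completes the proof. ∎
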